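# THE LIMIT PATH OF THE INERTIAL GRADIENT-CQ ALGORITHM IN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which route the inertial gradient-CQ algorithm of Kesornprom and Cholamjiak takes in compressed sensing, and what the inertial term changes. We consider a Gaussian $M\times N$ matrix with $N/M\to\infty$, Gaussian noise, a signal with $O(M/\log(N/M))$ nonzero entries, the starting point $0$, and constant parameters in an explicit range. Over $O((N/M)\log(N/M))$ steps, the iterates follow the subgradient flow of an explicit deterministic function, whether or not the split feasibility problem is consistent. The inertia and the radius of the $\ell_1$ ball affect only the speed along this path and the stopping point. We bound the speed from both sides by explicit constants and identify the limit when the radius has slack. For noiseless signals below the recovery threshold, we show that a radius that is too small still gives recovery to any fixed accuracy. For suitable parameters, inertia gives a strict acceleration.

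**MSC:** 65K10; 90C25; 94A12; 60B20

**Keywords:** split feasibility problem; compressed sensing; relaxed CQ algorithm; inertial term; subgradient flow

## 1. INTRODUCTION

Given an $M\times N$ matrix $A$ and closed convex sets $C$ and $Q$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point
$$x\in C\quad\text{with}\quad Ax\in Q.\tag{1.1}$$
We write $S$ for its solution set. In compressed sensing one observes $b=Ax^*+\sigma\varepsilon$, where $x^*$ has $m$ nonzero entries and $\varepsilon$ is noise. One then takes
$$C=\{x:\|x\|_1\le t\},\qquad Q=\{b\},\qquad f(x)=\tfrac12\|Ax-b\|^2 .$$

For these sets, Byrne's CQ algorithm [2] is $x_{n+1}=P_C(x_n-\tau_n\nabla f(x_n))$. Yang's relaxation [3] replaces $C$ by the half-space
$$C_n=\{x:\langle\xi_n,x\rangle\le t\},\qquad \xi_n=\operatorname{sign}(x_n).\tag{1.2}$$
López et al. [4] gave a stepsize that does not require $\|A\|$, and Kesornprom et al. [5] took two such gradient steps before each projection.

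In 2020, Kesornprom and Cholamjiak [6] added an inertial term in the manner of Alvarez and Attouch [7]:
$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\\ y_n&=w_n-\tau_n\nabla f(w_n),\\ x_{n+1}&=P_{C_n}(y_n-\varphi_n\nabla f(y_n)).\end{aligned}\tag{1.3}$$
They proved convergence to some point of $S$, assuming $S\ne\emptyset$ and a summability condition. Their experiments indicate that the method recovers $x^*$ and that inertia saves iterations.

The theorem does not explain these experiments. The data are noisy and the radius $t=m$ is a guess, smaller than $\|x^*\|_1$ with probability one half. Thus $S$ may be empty, or it may be large. This raises our question: *which path do the iterates follow, where do they stop, and what does inertia change?*

Wang et al. [8] proved linear convergence of CQ algorithms under bounded linear regularity. The closest quantitative work is that of Oymak et al. [9], who bounded the error for Gaussian matrices, noise and a mistuned radius, using the exact projection $P_C$. Roulet et al. [10] and Ding and Wang [11] derived rates for restarted methods from sharpness. Carmi and Gurfil [12] applied subgradient projections to compressed sensing and tested them numerically. These works do not identify a trajectory. State evolution [13] does so for message passing, with $M/N$ and the number of iterations fixed.

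In this work we answer the question when $N/M\to\infty$, under assumptions (a1)–(a3) below. Put
$$\kappa=\sqrt{\frac{M}{2\log(N/M)}},\qquad n_*=\frac NM\log\frac NM,$$
$$R(x)=\sqrt{\|x-x^*\|^2+\sigma^2},\qquad F(x)=\frac{\|x\|_1}{\kappa}+R(x).\tag{1.4}$$
Theorem 3.2 shows that, for $O(n_*)$ steps, the iterates follow the subgradient flow of $F$. Theorem 4.1 shows that the flow time gained per $n_*$ steps lies between two explicit multiples of $(F-t/\kappa)_+$. We do not determine the exact multiple, but the bounds prove acceleration for suitable parameters. Theorem 4.2 identifies the limit point when $t/\kappa$ exceeds $\min F$ by a fixed amount.

For smooth problems with small steps, momentum is known to rescale the time of the gradient flow [14]. Small-step arguments do not apply here, because the squared step lengths add up to a quantity of order one. Lemma 3.4 overcomes this.

We borrow several tools. Gordon's inequality [15] is used as in [16, 17], and parts (iii) and (iv) of Lemma 2.2 are forms of the quotient property [18]. The auxiliary sequence $z_n$ is standard for heavy-ball methods [19]. Moreau envelopes serve as potentials for subgradient methods in [20].

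## 2. PRELIMINARIES

We consider a sequence of problems with the following properties, where $B\ge1$ is fixed.

- **(a1)** The entries of $A$ and $\varepsilon$ are independent standard Gaussian variables, and $N/M\to\infty$.
- **(a2)** The deterministic signal $x^*$ has support $T$ of size $m\le B\kappa^2$. Moreover, $\|x^*\|=1$, $0\le\sigma\le B$ and $0\le t\le B\kappa$.

Set $\zeta=\sqrt{2\log(N/M)}$ and $\eta=\kappa/\sqrt N$. Then $\eta\to0$ and $n_*=1/(2\eta^2)$. Since $m\ge1$, we also have $M\to\infty$ and $n_*=O(N)$.

Let $\Pi$ be the projection onto $\mathcal A=\{x:Ax=b\}$, and let $P$ be the projection onto the range of $A^{\mathsf T}$. We also use the convex function
$$F_T(x)=\|x_T\|_1/\kappa+R(x),$$
which is $(1+\sqrt B)$-Lipschitz.

By [21, Chapter III], there is a unique Lipschitz curve $X$ with
$$X(0)=0,\qquad X'(s)\in-\partial F(X(s))\quad\text{for a.e. }s\ge0,\tag{2.1}$$
and $\frac d{ds}F(X(s))=-\|X'(s)\|^2$ a.e. Since $F(y)\ge F_T(y)\ge F(y_T)$, every subgradient of the restriction of $F$ to $\mathbb R^T$ is a subgradient of both $F$ and $F_T$. By uniqueness, $X$ is the flow of that restriction. Hence $X(s)$ is supported on $T$, $\|X'\|\le1+\sqrt B$, and for a.e. $s$,
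$$\langle X(s)-y,X'(s)\rangle\le F_T(y)-F(X(s))\qquad\forall y\in\mathbb R^N.\tag{2.2}$$

The next lemma combines the Gaussian comparison inequalities of [15] with Gaussian concentration. Here $g$ denotes a standard Gaussian vector and $\operatorname{wd}(V)=\mathbb E\max_{v\in V}\langle g,v\rangle$.

**Lemma 2.1.** [15] *Let $Z$ be a standard Gaussian matrix, let $U,V$ be compact subsets of the unit spheres of its domain and target space, and let $\psi:U\to\mathbb R$ be continuous. For $h>0$, each of the following holds with probability at least $1-e^{-h^2/2}$:*
$$\min_{u\in U}\max_{v\in V}\big(\langle Zu,v\rangle+\psi(u)\big)\ge\operatorname{wd}(V)-\mathbb E\max_{u\in U}\big(\langle g,u\rangle-\psi(u)\big)-h,$$
$$\max_{u\in U}\max_{v\in V}\langle Zu,v\rangle\le\operatorname{wd}(U)+\operatorname{wd}(V)+h.$$

**Lemma 2.2.** *Assume (a1) and (a2). With probability tending to one, the following hold with deterministic, uniform $o(1)$ terms.*

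(i) *All $M$ singular values of $A$ are $(1+o(1))\sqrt N$. Also $\|P\xi\|\le(\sqrt{2/\pi}+o(1))\sqrt N$ for all $\xi\in\{-1,1\}^N$.*

(ii) *For all $x\in\mathbb R^N$,*
$$\|x\|_1/\kappa\ge F_T(x)-o(1)R(x)-\|Ax-b\|/\sqrt M .$$

(iii) *For each $x$ supported on $T$ there is $p\in\mathcal A$, called a lift of $x$, with*
$$\|p-x\|\le o(1)R(x),\qquad\|p\|_1/\kappa\le F(x)+o(1)R(x).$$

(iv) *For each $\delta>0$ there is a constant $\Gamma(\delta)$ with the following property. Once $N/M$ is large enough, every $v\in\mathbb R^N$ admits $v'$ with*
$$Av'=Av,\qquad\|v'\|_1\le\delta\sqrt N\|v\|,\qquad\|v'\|\le\Gamma(\delta)\|v\|.$$

*Proof.* (i) Lemma 2.1 for the full spheres, with $h=\sqrt M$, gives the singular values. With $U=\{-1,1\}^N/\sqrt N$ it gives $\|A\xi\|\le\sqrt{2/\pi}\,N+2\sqrt{MN}$. Divide by the least singular value.

(ii) Take $Z=[A,\varepsilon]$, the full spheres, $h=M^{1/4}$ and $\psi(u)=\zeta\sum_{i\le N,\,i\notin T}|u_i|$. We have
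$$\mathbb E(|g_1|-\zeta)_+^2\le2\zeta^{-3}e^{-\zeta^2/2}=2\zeta^{-3}M/N.$$
The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\max_u\big(\langle g,u\rangle-\psi(u)\big)\le(m+1+2M\zeta^{-3})^{1/2}=o(\sqrt M).$$
Apply the resulting bound, by homogeneity, to $u=(x-x^*,-\sigma)$. This yields
$$\|Ax-b\|+\zeta\|x_{T^c}\|_1\ge(1-o(1))\sqrt M\,R(x),$$
which is (ii).

For (iii) and (iv), let $\mu_j=\mathbb E\max_{i\le j}|g_i|$, so that $\mu_j\sim\sqrt{2\log j}$. For $M\le k\le N$, let $V_k$ consist of the vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Splitting the coordinates into $k$ blocks shows that $\operatorname{wd}(V_k)\ge\sqrt k\,\mu_{\lfloor N/k\rfloor}$.

Apply Lemma 2.1 to $A^{\mathsf T}$, the full sphere $U$, $V=V_k$, $\psi=0$ and $h=\sqrt k$. Outside an event of probability $\sum_{k\ge M}e^{-k/2}$, the set $A(\operatorname{conv}V_k)$ contains the centred ball of radius $\sqrt k(\mu_{\lfloor N/k\rfloor}-2)$ for every $k$ for which this number is positive. For such $k$, every $y\in\mathbb R^M$ equals $Av'$ with
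$$\max\{\|v'\|_1,\sqrt k\|v'\|\}\le\frac{\|y\|}{\mu_{\lfloor N/k\rfloor}-2}.\tag{2.3}$$

(iii) Since $m=o(M)$, Lemma 2.1 gives $\|[A_T,\varepsilon]\|\le(1+o(1))\sqrt M$. Use (2.3) with $k=M$ and $y=b-Ax$, and put $p=x+v'$.

(iv) Fix $j$ with $\mu_j-2\ge2/\delta$. Use (2.3) with $k=\lfloor N/j\rfloor$ and $y=Av$. Since $\|A\|\le2\sqrt N$, we may take $\Gamma(\delta)=\delta\sqrt{2j}$. ∎

From now on we work on the event of Lemma 2.2. All remaining arguments are deterministic.

## 3. LIMIT PATH THEOREM

We study Algorithm 3.1 of [6] with constant $\theta$ and $\rho$. The singleton $Q$ is not relaxed. As in [12], we put $\operatorname{sign}(0)=1$, so that $\|\xi_n\|^2=N$.

**Algorithm 3.1.** Let $x_0=x_1=0$ and $0<\beta_n<1$. Compute $x_{n+1}$ from (1.2) and (1.3), with $\theta_n=\theta$ and
$$\tau_n=\frac{\rho f(w_n)}{\|\nabla f(w_n)\|^2+\beta_n},\qquad\varphi_n=\frac{\rho f(y_n)}{\|\nabla f(y_n)\|^2+\beta_n}.$$

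A signal with $\|x^*\|\ge1$ reduces to the case $\|x^*\|=1$ by scaling, which only decreases $\beta_n$. Define
$$q=\Big(1-\frac\rho2\Big)^2,\qquad a=\frac\pi2\cdot\frac{1+q-2\theta}{1-q}-\theta .$$
Our condition on the parameters is the following.

- **(a3)** The numbers $\rho\in(0,4)$ and $\theta\in[0,\frac12)$ are fixed, and $a(1-2\theta)>\theta^2$.

It holds for every $\rho$ if $\theta\le0.3$. For any given $\theta<\frac12$, it holds when $\rho$ is close enough to $0$ or $4$. It means that the quadratic form
$$\Phi(L,K)=(1-2\theta)L^2-2\theta LK+aK^2$$
is positive definite.

Put $g_n=\tau_n\nabla f(w_n)+\varphi_n\nabla f(y_n)$, which lies in the range of $A^{\mathsf T}$. Then
$$x_{n+1}=w_n-g_n-\lambda_n\xi_n,\qquad\lambda_n=\frac{(\langle\xi_n,w_n-g_n\rangle-t)_+}{N}.\tag{3.1}$$
The *clock* of the iteration is
$$s_n=\frac{\kappa}{1-\theta}\sum_{k=1}^{n-1}\lambda_k .$$

**Theorem 3.2.** *Assume (a1)–(a3), and let $X$ be the flow (2.1). For every fixed $r_0>0$, the iterates of Algorithm 3.1 satisfy*
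$$\max_{1\le n\le r_0n_*}\|x_n-X(s_n)\|\to0\quad\text{in probability.}$$
*The set $S$ is allowed to be empty.*

We need two lemmas. Let $\bar n=\lceil r_0n_*\rceil+1$. Constants in $O(\cdot)$ depend only on $B,\rho,\theta,r_0$, and $o(1)$ terms are uniform in $n$. Define
$$z_n=\frac{x_n-\theta x_{n-1}}{1-\theta},\qquad e_n=x_n-\Pi x_n,\qquad c_n=\frac{\|x_n\|_1-t}{\sqrt N},$$
$$L_n=\sqrt N\lambda_n,\qquad K_n=\sqrt{2/\pi}\,\|g_n\|,$$
$$D_n=L_n+\frac{\|x_n\|_1}{\sqrt N}+\|e_n\|+\|z_{n+1}-x_n\|.$$
Then
$$z_{n+1}-z_n=-\frac{g_n+\lambda_n\xi_n}{1-\theta},\qquad z_{n+1}-x_n=\frac{x_{n+1}-x_n}{1-\theta},\qquad s_{n+1}-s_n=\frac{\eta L_n}{1-\theta}.\tag{3.2}$$
Writing $c_n^+=\max\{c_n,0\}$, we define for $p\in\mathcal A$
$$E_n(p)=(1-\theta)^2\|z_n-p\|^2+\theta^2(c_{n-1}^+)^2+\theta^2(1-q)\|e_{n-1}\|^2 .$$

**Lemma 3.3.** *For all $n\ge1$ and $p\in\mathcal A$,*
$$\begin{aligned}E_n(p)-E_{n+1}(p)\ge{}&(1-o(1))\Phi(L_n,K_n)-O(\beta_nN^{-3/2})\\&-2(1-\theta)^2\,\frac{\|p\|_1-t}{\kappa}\,(s_{n+1}-s_n).\end{aligned}\tag{3.3}$$
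*Moreover, for $1\le i\le j\le\bar n+1$,*
$$\sum_{n\le\bar n}(D_n^2+K_n^2)=O(1),\qquad\|x_j\|+\|z_j\|+\|\Pi z_j\|=O(1),\qquad s_j-s_i=O(\eta\sqrt{j-i}).\tag{3.4}$$

*Proof.* If $\omega=x-\Pi x$, then $f(x)=\frac12\|A\omega\|^2$ and $\nabla f(x)=A^{\mathsf T}A\omega$. By Lemma 2.2(i), the gradient step at $x$ with $\beta_n$ deleted equals $\frac\rho2\omega$, up to an error $o(1)\|\omega\|$. Restoring $\beta_n$ changes it by at most
$$O(\|\omega\|)\frac{\beta_n}{\|\nabla f(x)\|^2+\beta_n}=O(\sqrt{\beta_n}/N).$$
Let $\omega_n=w_n-\Pi w_n=(1+\theta)e_n-\theta e_{n-1}$. Composing the two steps and using $q<1$, we get
$$\|(1-q)\omega_n-g_n\|\le o(1)\|g_n\|+O(\sqrt{\beta_n}/N).\tag{3.5}$$

The half-space is built at $x_n$, so $\langle\xi_n,x_n\rangle=\|x_n\|_1$. Also $\langle\xi_n,x_{n-1}\rangle\le\|x_{n-1}\|_1$. Hence (3.1) and Lemma 2.2(i) give
$$(1+\theta)c_n\le\theta c_{n-1}+L_n+(1+o(1))K_n.\tag{3.6}$$
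By convexity of the square,
$$\begin{aligned}(c_n^+)^2&\le\big(L_n+(1+o(1))K_n\big)^2+\theta\big((c_{n-1}^+)^2-(c_n^+)^2\big),\\ \|e_n\|^2&\le\|\omega_n\|^2+\theta\big(\|e_{n-1}\|^2-\|e_n\|^2\big).\end{aligned}\tag{3.7}$$

Next, $(1-\theta)(z_n-p)=(w_n-p)-\theta(x_n-p)$, and the same identity holds with $z_{n+1},x_{n+1}$ in place of $z_n,w_n$. Since $\langle\xi_n,x_{n+1}\rangle=t$ whenever $\lambda_n>0$, we obtain
$$\begin{aligned}&(1-\theta)^2\big(\|z_n-p\|^2-\|z_{n+1}-p\|^2\big)\\&\quad=\|w_n-p\|^2-\|x_{n+1}-p\|^2-2\theta\langle g_n+\lambda_n\xi_n,x_n-p\rangle\\&\quad=L_n^2-2\theta L_nc_n+2\langle g_n,\omega_n-\theta e_n\rangle-\|g_n\|^2+2(1-\theta)\lambda_n(t-\langle\xi_n,p\rangle).\end{aligned}$$
Use $\langle\xi_n,p\rangle\le\|p\|_1$ together with
$$2L_nc_n\le L_n^2+(c_n^+)^2,\qquad2\langle g_n,e_n\rangle\le\frac{\|g_n\|^2}{1-q}+(1-q)\|e_n\|^2,$$
and then apply (3.7) and (3.5). The differences in (3.7) are those included in $E_n-E_{n+1}$. The remaining quadratic terms are
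$$(1-\theta)L_n^2-\theta(L_n+K_n)^2+\frac{1+q-2\theta}{1-q}\|g_n\|^2=\Phi(L_n,K_n).$$
The error is $o(1)(L_n^2+K_n^2)+O(\beta_nN^{-3/2})$, because $\|g_n\|\sqrt{\beta_n}/N\le N^{-1/2}\|g_n\|^2+\beta_nN^{-3/2}$. This proves (3.3).

Now let $p$ be a lift of $0$. Then $\|p\|_1=O(\kappa)$, $\|e_0\|\le\|p\|=o(1)$ and $E_1(p)=o(1)$. Put $\Sigma=\sum_{n\le\bar n}(L_n^2+K_n^2)$. Since $\bar n=O(N)$ and $\bar n\eta^2=O(1)$, summing (3.3) gives $\Sigma\le O(\sqrt\Sigma)+o(1)$. Thus $\Sigma$ and all $E_j(p)$ are $O(1)$.

This bounds $z_j$ and $\Pi z_j$, and also $x_j=(1-\theta)z_j+\theta x_{j-1}$. The bound on $\sum D_n^2$ follows from (3.5), (3.7) and
$$\|x_n\|_1/\sqrt N\le c_n^++B\eta,\qquad\|x_{n+1}-x_n\|\le\theta\|x_n-x_{n-1}\|+\|g_n\|+L_n.$$
The bound on $s_j-s_i$ follows from the Cauchy–Schwarz inequality. ∎

The next lemma gives a discrete form of (2.2) in which the squared step lengths have an arbitrarily small coefficient.

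**Lemma 3.4.** *Fix an integer $J\ge1$. There are a constant $\Lambda=\Lambda(J)$ and, for large $N/M$, a function $H\ge0$ with the following properties. For $n\le\bar n$ we have $H(z_{n+1})\le\Lambda D_n^2$. For every $p\in\mathcal A$, the function $W(z,p)=\frac12\|\Pi z-p\|^2-H(z)$ satisfies*
$$\begin{aligned}W(z_{n+1},p)-W(z_n,p)\le{}&(s_{n+1}-s_n)\Big(\frac{\|p\|_1}\kappa-F_T(\Pi z_{n+1})+o(1)\Big)\\&+\Big(\frac{12}J+o(1)\Big)D_n^2.\end{aligned}\tag{3.8}$$
*The $o(1)$ terms may depend on $J$.*

*Proof.* Let $\Lambda_1=1$. For $1\le j\le J$, define
$$\delta_j=\frac1{2J\sqrt{\Lambda_j}},\qquad\sqrt{\Lambda_{j+1}}=J\big(3+2\Gamma(\delta_j)\big)\sqrt{\Lambda_j}.$$
For $1\le j\le J+1$, put
$$\phi_j(z)=\min_{u\in\mathcal A}\Big(\frac{\|u\|_1^2}N+\frac{\|u-\Pi z\|^2}{\Lambda_j}\Big)^{1/2},\qquad H=\frac1{2J}\sum_{j=1}^J\Lambda_j\phi_j^2 .$$
Fix $n$, write $z=z_{n+1}$, and let $u_j$ be the minimizer in $\phi_j(z)$. The competitor $u=\Pi x_n$ shows that $\phi_j(z)\le D_n$. So we may take $\Lambda=\Lambda_J$. Since $\|\Pi z-x_n\|\le D_n$, we also have
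$$\|u_j-\Pi z\|\le\sqrt{\Lambda_j}D_n,\qquad\|u_j-x_n\|\le2\sqrt{\Lambda_j}D_n.\tag{3.9}$$

Let $v_j$ be the restriction of $u_j$ to the coordinates $i$ with $\xi_{n,i}u_{j,i}<0$. On these coordinates $|u_{j,i}|\le|u_{j,i}-x_{n,i}|$. Hence $\|v_j\|\le2\sqrt{\Lambda_j}D_n$.

Choose $v_j'$ by Lemma 2.2(iv) with $\delta=\delta_j$. The point $u'=u_j-v_j+v_j'$ lies in $\mathcal A$ and satisfies
$$\|u'\|_1\le\|u_j\|_1-\|v_j\|_1+\frac{\sqrt ND_n}J,\qquad\|u'-\Pi z\|\le\frac{\sqrt{\Lambda_{j+1}}D_n}J.$$
Using it as a competitor gives
$$\phi_{j+1}(z)\le\phi_j(z)-\frac{\|v_j\|_1}{\sqrt N}+\frac{2D_n}J.$$
Summing over $j$, we get
$$\sum_{j=1}^J\|v_j\|_1\le3\sqrt ND_n.\tag{3.10}$$

For every $y$,
$$\tfrac12\|\Pi y-p\|^2-\tfrac{\Lambda_j}2\phi_j(y)^2=\max_{u\in\mathcal A}\Big\{\langle u-p,y-p\rangle-\tfrac12\|u-p\|^2-\tfrac{\Lambda_j}{2N}\|u\|_1^2\Big\}.$$
At $y=z_{n+1}$ the maximum is attained at $u_j$. Moreover, $g_n$ is orthogonal to $u_j-p$. By (3.2), the increase of this function from $z_n$ to $z_{n+1}$ is therefore at most
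$$\langle u_j-p,z_{n+1}-z_n\rangle\le\frac{s_{n+1}-s_n}\kappa\big(\|p\|_1-\|u_j\|_1+2\|v_j\|_1\big).$$
By Lemma 2.2(ii), (3.4) and (3.9),
$$\|u_j\|_1/\kappa\ge F_T(\Pi z)-o(1)-O(\sqrt\Lambda D_n).$$
Average over $j\le J$, and use (3.10) and $s_{n+1}-s_n\le2\eta D_n$. Since $\eta\sqrt\Lambda\to0$, this gives (3.8). ∎

*Proof of Theorem 3.2.* Fix $J$. Let $p(s)\in\mathcal A$ be the piecewise linear curve whose value at each point $i/J$ is a lift of $X(i/J)$. Write $\epsilon_J$ for any quantity $O(1/J)+o(1)$, where the $O$-constant does not depend on $J$. On the bounded range of the clock,
$$\|p(s)-X(s)\|\le\epsilon_J,\qquad\|p(s)\|_1/\kappa\le F(X(s))+\epsilon_J.\tag{3.11}$$
On each cell, $p'$ differs by $o(1)$ from the mean of $X'$ over that cell. Thus (2.2) gives, for $\|y\|=O(1)$,
$$\langle p(s)-y,p'(s)\rangle\le F_T(y)-F(X(s))+\epsilon_J .$$
Take $y=\Pi z_{n+1}$ and integrate over $[s_n,s_{n+1}]$, an interval of length $o(1)$. We obtain
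$$W(z_{n+1},p(s_{n+1}))-W(z_{n+1},p(s_n))\le(s_{n+1}-s_n)\big(F_T(\Pi z_{n+1})-F(X(s_n))+\epsilon_J\big).$$
Add (3.8) with $p=p(s_n)$. By (3.11), the terms in $F_T$ and $F$ cancel. Now sum, using (3.4) and $W(z_1,p(0))\le o(1)$. This gives $W(z_{n+1},p(s_{n+1}))\le\epsilon_J$, and hence
$$\|\Pi z_{n+1}-X(s_{n+1})\|^2\le4\Lambda D_n^2+\epsilon_J\qquad(n\le\bar n).\tag{3.12}$$

Let $p_n$ be a lift of $X(s_n)$. Call an index $i$ *good* if $i=1$ or $D_{i-1}^2\le\sqrt\eta$. For $i\ge2$ we have $\|z_i-\Pi z_i\|\le D_{i-1}$, so
$$E_i(p_i)\le\|\Pi z_i-p_i\|^2+2D_{i-1}^2 .$$
In (3.12), let first $N/M\to\infty$ and then $J\to\infty$. It follows that $E_i(p_i)=o(1)$ uniformly over good $i$.

By (3.4), only $O(\eta^{-1/2})$ indices are not good. So every $n\le\bar n+1$ has a good index $i\le n$ with $s_n-s_i=o(1)$, and then $\|p_n-p_i\|=o(1)$. Summing (3.3) from $i$ to $n-1$ with $p=p_i$ yields $E_n(p_i)=o(1)$. Therefore
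$$\max_{n\le\bar n+1}E_n(p_n)=o(1).\tag{3.13}$$
In particular, $\|z_n-X(s_n)\|=o(1)$. Finally, $x_n=(1-\theta)z_n+\theta x_{n-1}$ gives
$$\|x_n-X(s_n)\|\le\theta\|x_{n-1}-X(s_{n-1})\|+o(1).$$
Since $x_1=X(0)$, we conclude that $\|x_n-X(s_n)\|=o(1)$ for all $n\le\bar n+1$. ∎

## 4. SPEED AND LIMIT POINT THEOREMS

We now estimate the clock. Define
$$G(s)=\big(F(X(s))-t/\kappa\big)_+,\qquad\Theta'(r)=G(\Theta(r)),\quad\Theta(0)=0 .$$
The function $G$ is nonincreasing. It is bounded and Lipschitz uniformly in the dimension. Let $d\in(0,1)$ be the positive root of $ad^2=(1-d)(\theta+d)$, and put
$$\gamma_-=\frac{1-d}{1-\theta},\qquad\gamma_+=\frac1{1-2\theta-\theta^2/a}.\tag{4.1}$$

**Theorem 4.1.** *Assume (a1)–(a3) and fix $r_0>0$. With probability tending to one, uniformly for $1\le n\le r_0n_*$,*
$$\Theta(\gamma_-n/n_*)-o(1)\le s_n\le\Theta(\gamma_+n/n_*)+o(1).$$

*Proof.* Let $i<j\le\bar n$. All sums below run over $i\le n<j$. Sum (3.3) with $p=p_i$, and use (3.13) and Lemma 2.2(iii). This gives
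$$\sum\Phi(L_n,K_n)\le2(1-\theta)^2G(s_i)(s_j-s_i)+o(1).\tag{4.2}$$

For a bound in the other direction, obtain $\tilde x$ from $x_{n+1}$ by setting to zero every coordinate whose sign is opposite to that of $\xi_n$. Then $\|x_{n+1}\|_1+\langle\xi_n,x_{n+1}\rangle=2\|\tilde x\|_1$. Since $x_{n+1}\in C_n$, we have
$$\|x_{n+1}\|_1-t\ge2(\|\tilde x\|_1-t).\tag{4.3}$$
Also $\|\tilde x-x_n\|\le\|x_{n+1}-x_n\|$. Hence $\|A\tilde x-b\|\le2\sqrt ND_n$, and $\|\tilde x-X(s_n)\|=o(1)$ by Theorem 3.2. Applying Lemma 2.2(ii) in (4.3) gives
$$c_{n+1}\ge2\eta\big(F(X(s_n))-t/\kappa-o(1)\big)-4D_n/\zeta .$$
Now sum (3.6) and multiply by $\eta$. By (3.4), we have $|c_n|=O(1)$ and $\eta\sum(D_n+K_n)=O(1)$. Since $\zeta\to\infty$ and $F(X(s))$ is nonincreasing, we obtain
$$\eta\sum(L_n+K_n)\ge\frac{j-i}{n_*}\,G(s_j)-o(1).\tag{4.4}$$
The positive part in $G$ is allowed because the left side is nonnegative.

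Let $\mathsf S$ and $\mathsf K$ be the piecewise linear functions that take the values $s_n$ and $\eta\sum_{k<n}K_k$ at $r=(n-1)/n_*$. By (3.4), they are equicontinuous on $[0,r_0]$.

Suppose that the theorem fails along a sequence of instances. Pass to a subsequence along which $\mathsf S$, $\mathsf K$ and $G$ converge locally uniformly. Then $\Theta$ converges to the solution for the limiting $G$. We keep the same names for the limits.

Let $\Delta$ denote increments over an interval $[r_1,r_2]$. Jensen's inequality in (4.2), together with (4.4), gives
$$\Phi\big((1-\theta)\Delta\mathsf S,\Delta\mathsf K\big)\le(1-\theta)^2G(\mathsf S(r_1))\,\Delta\mathsf S\,\Delta r,$$
$$(1-\theta)\Delta\mathsf S+\Delta\mathsf K\ge G(\mathsf S(r_2))\,\Delta r .$$
The first inequality shows that $\mathsf S$ and $\mathsf K$ are Lipschitz, and that $\mathsf S'=0$ a.e. where $G(\mathsf S)=0$. At almost every other point, the nonnegative numbers
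$$u=\frac{(1-\theta)\mathsf S'}{G(\mathsf S)},\qquad k=\frac{\mathsf K'}{G(\mathsf S)}$$
satisfy
$$\Phi(u,k)\le(1-\theta)u,\qquad u+k\ge1.\tag{4.5}$$
Since $\min_k\Phi(u,k)=u^2/\gamma_+$, we have $u\le(1-\theta)\gamma_+$.

Suppose next that $v=1-u>0$, so that $k\ge v$. We claim that $av^2\le(1-v)(\theta+v)$. This is immediate if $av<\theta u$. Otherwise $\Phi(u,\cdot)$ is increasing on $[v,\infty)$, and (4.5) gives
$$(1-\theta)u\ge\Phi(u,v)=u^2-2\theta u+av^2,$$
which is the claim. Thus $v\le d$, and in all cases $u\ge1-d$.

We have shown that $\gamma_-G(\mathsf S)\le\mathsf S'\le\gamma_+G(\mathsf S)$ a.e. The comparison principle for Lipschitz differential equations gives $\Theta(\gamma_-r)\le\mathsf S(r)\le\Theta(\gamma_+r)$. This contradicts the choice of the sequence. ∎

When the radius has slack, we can identify the point of $S$ that the algorithm selects.

**Theorem 4.2.** *Assume (a1)–(a3). Suppose that $\sum_n\beta_n\le N$ and that $t/\kappa\ge\min F+\delta_0$ for a fixed $\delta_0>0$. Let $s^\dagger$ be the first time at which $F(X(s))\le t/\kappa$. With probability tending to one, $\{x_n\}$ converges to a point $x_\infty\in S$, and*
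$$\|x_\infty-X(s^\dagger)\|=o(1).$$

*Proof.* Let $\hat x$ minimize $F$. It is supported on $T$, and $\|\hat x\|\le2+B$ because $R(\hat x)\le F(0)$. By (2.2), $\|X(s)-\hat x\|$ is nonincreasing, and $\|X'(s)\|\ge\delta_0/(2+B)$ for a.e. $s<s^\dagger$.

Put $h=\delta_0^2/(2+B)^2$. Then $s^\dagger\le(1+B)/h$ and $G(s)\ge h(s^\dagger-s)$ on $[0,s^\dagger]$. Consequently
$$0\le s^\dagger-\Theta(r)\le s^\dagger e^{-hr}.$$

Fix $\epsilon\in(0,1)$. By Theorem 4.1, for a sufficiently large fixed $r_0$ and $n_0=\lfloor r_0n_*\rfloor$, we have $|s_{n_0}-s^\dagger|\le\epsilon+o(1)$. Let $p$ be a lift of $(1-\epsilon)X(s^\dagger)+\epsilon\hat x$. Then
$$\|p\|_1/\kappa\le t/\kappa-\epsilon\delta_0+o(1),$$
so $p\in S$. By (3.13), $E_{n_0}(p)\le O(\epsilon^2)+o(1)$, with a constant depending only on $B$. By (3.3), the same bound holds for $E_n(p)$ for all $n\ge n_0$, and $\sum_{n\ge1}(L_n^2+K_n^2)<\infty$.

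Now keep the instance fixed and let $n\to\infty$. By (3.1), (3.5) and (3.7), the quantities $c_n^+$, $e_n$ and $z_n-x_n$ tend to zero. Hence every cluster point of the bounded sequence $\{x_n\}$ lies in $S$. For each $p'\in S$, (3.3) shows that $E_n(p')$ converges, and therefore so does $\|x_n-p'\|$.

It follows that $x_n\to x_\infty\in S$ and $\|x_\infty-X(s^\dagger)\|\le O(\epsilon)+o(1)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## 5. APPLICATION TO SIGNAL RECOVERY

In the noiseless case the preceding results take an explicit form.

**Corollary 5.1.** *Assume (a1)–(a3). Let $\sigma=0$, and suppose that $\nu=\sqrt m/\kappa$ stays below a fixed number smaller than $1$. Fix $r_0>0$. The following hold with probability tending to one.*

(i) *If $0\le t\le\|x^*\|_1$, then uniformly for $n\le r_0n_*$,*
$$\|x_n-x^*\|\le\exp\big(-\gamma_-(1-\nu)^2n/n_*\big)+o(1).$$
*This is so although $S=\emptyset$ when $t<\|x^*\|_1$.*

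(ii) *Suppose that the nonzero entries of $x^*$ have equal modulus and that $t\le\kappa$. Put*
$$\delta=\frac{t-\sqrt m}{\kappa-\sqrt m},\qquad\alpha(r)=\big(\delta+(1-\delta)e^{-(1-\nu)^2r}\big)_+ .$$
*Then uniformly for $n\le r_0n_*$,*
$$\alpha(\gamma_+n/n_*)-o(1)\le\|x_n-x^*\|\le\alpha(\gamma_-n/n_*)+o(1).$$

(iii) *In (ii), let $t=\|x^*\|_1$ and fix $\epsilon\in(0,1)$. The first index $n(\epsilon)$ with $\|x_n-x^*\|\le\epsilon$ satisfies*
$$\frac{1-o(1)}{\gamma_+}\le\frac{(1-\nu)^2\,n(\epsilon)}{n_*\log(1/\epsilon)}\le\frac{1+o(1)}{\gamma_-}.$$

*Proof.* For all $x$ we have $F_T(x)-F(x^*)\ge(1-\nu)\|x-x^*\|$. With Lemma 2.2(ii), this shows that $x^*$ minimizes the $\ell_1$ norm on $\mathcal A$. So $S=\emptyset$ if $t<\|x^*\|_1$.

Put $h(s)=\|X(s)-x^*\|$. By (2.2), $h$ is nonincreasing, and $h'\le-(1-\nu)$ a.e. where $h>0$. If $t\le\|x^*\|_1$, then $G\ge(1-\nu)h$. Hence $h(\Theta(r))\le e^{-(1-\nu)^2r}$, and (i) follows from Theorems 3.2 and 4.1.

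In case (ii), substitution in (2.1) shows that $X(s)=\min\{(1-\nu)s,1\}\,x^*$. Then $G=(1-\nu)(h-\delta)_+$, and so $h(\Theta(r))=\alpha(r)$. The same two theorems give (ii). Part (iii) is the case $\delta=0$ with $r_0$ large enough. ∎

Part (i) includes $t=0$. By contrast, the iterates of an exact projection method stay at distance at least $\operatorname{dist}(x^*,C)$ from the signal. A radius that is too large does cause a bias. In case (ii), if $\delta>0$ is fixed and $\sum\beta_n\le N$, Theorem 4.2 gives $x_\infty=(1-\delta)x^*+o(1)$.

We now compare with the method of [5], which is the case $\theta=0$. For it, (4.1) gives $\gamma_-=a/(1+a)$ and $\gamma_+=1$. With inertia, $\gamma_->1$ holds exactly when $d<\theta$, that is, when
$$a\theta>2(1-\theta).\tag{5.1}$$
Assume (a3) and (5.1) in the setting of Corollary 5.1(iii). Then the inertial method needs at most $1/\gamma_-+o(1)$ times as many iterations as the method without inertia, whichever fixed $\rho\in(0,4)$ the latter uses.

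TABLE 1. The constants (4.1), rounded outwards

| $\rho$ | $\theta$ | $\gamma_-$ | $\gamma_+$ |
|---|---|---|---|
| 3.5 | 0 | 0.84 | 1 |
| 3.5 | 0.3 | 0.90 | 2.70 |
| 3.9 | 0 | 0.96 | 1 |
| 3.9 | 0.2 | 1.11 | 1.68 |
| 3.9 | 0.4 | 1.39 | 5.25 |

As $\rho$ tends to $0$ or $4$, we have $a\to\infty$, so
$$\gamma_-\to\frac1{1-\theta},\qquad\gamma_+\to\frac1{1-2\theta}.$$
For $\theta=0$, the two bounds therefore meet in this limit.

## 6. CONCLUSIONS

Under (a1)–(a3), the inertial gradient-CQ algorithm follows the subgradient flow of (1.4) on the time scale $(N/M)\log(N/M)$. This path does not depend on $\theta$, $\rho$, $\beta_n$ or $t$. The radius enters through the speed factor $(F-t/\kappa)_+$ and determines where the motion stops. Inertia changes the speed by a bounded factor, and it strictly increases the speed under (5.1).

The exact speed within $[\gamma_-,\gamma_+]$ remains open. In particular, our bounds do not decide whether inertia helps at the value $\rho=3.5$ used in [6]. The results are also asymptotic in $N/M$, whereas the experiments in [6] have $N/M=2$.
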